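# No Finite Library Suffices: The Price of Monotonicity by Construction in Temporal Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence models for regulated scoring are made monotone by composing order-preserving recurrent channels. When the channels miss a statistic, a further channel is added. We prove that this process of repair cannot be completed, and we determine what the omission costs. For every $k$ there is a monotone rule that a single three-valued recurrent state computes at every horizon, provided that it may read the last two inputs without sign constraints. On one explicit noiseless distribution of length-$T$ sequences, every stack of $L$ layers, each holding $w$ order-preserving channels of dimension $k$, ranks this rule with AUC at most $\frac12+\sqrt{(Cw\ln^2(2w))^L/T}$, where $C$ depends only on $k$. The channels may be nonlinear, discontinuous, time-varying and of infinite precision. Width $O(T^{1/L})$ suffices for every monotone finite-state rule, so the trade-off is tight up to a squared logarithm, and the optimal total number of channels is $\Theta(\log T)$. The same argument shows that, for every $k\ge2$, one order-preserving channel of dimension $k+1$ cannot be imitated by any fixed number of channels of dimension $k$.

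## 1 Introduction

A risk score is monotone if raising an exposure never lowers it. The usual way to secure this property is to assemble the score from monotone parts. Tan (2026a) does so for exposure histories, using a library of ten recurrent statistics that includes the exponentially weighted moving average (EWMA) and the high-water mark. That study finds the constraint nearly free on its core regimes. It also finds three statistics that the learned channels miss, and repairs each by adding one basis. A companion study adds vector inputs, gated decay and exogenous conditioning (Tan, 2026b).

These findings raise two questions that experiments cannot settle. Would some finite list of repairs complete the library, at least if channels may be stacked? And if a monotone rule has a small unconstrained recurrent model, must it have a small model made of monotone parts?

There is reason to expect positive answers. Monotone feed-forward networks are universal for monotone functions. Moreover, when signs are unconstrained, cascades of one two-state component compute every star-free rule, that is, every rule definable in first-order logic over time steps (Krohn and Rhodes, 1965).

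Both answers are negative. We prove this for all libraries of bounded dimension at once, by allowing a channel to be *any* order-preserving recurrence on $k$ real coordinates.

**Claims.**

- **C1 (incompleteness).** For every $k$ there is a monotone star-free rule on which every stack of a fixed number of $k$-dimensional channels does asymptotically no better than chance (Theorem 1). Averaging many stacks does not improve the Brier score (Corollary 1).
- **C2 (the price).** With $L$ layers, this rule needs width $T^{1/L}$ up to a squared logarithm. With unrestricted depth it needs $\Theta(\log T)$ channels. No monotone finite-state rule needs more (Proposition 1, Corollary 2).
- **C3 (depth does not replace coupling).** For $k\ge2$, the same lower bound holds for a rule computed by one order-preserving channel of dimension $k+1$ (Theorem 2).
- **C4 (full coupling also has a price).** A monotone rule computable with $O(\log^2T)$ bits needs dimension $\Omega(T/\log T)$ in every order-preserving recurrence (Proposition 2).

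**Contributions.** The main contribution is C1 with its sharp rate. Counting states cannot prove it, because one real coordinate can store the entire input. We use order alone. We draw a positive and a negative sequence so that the negative one dominates at every step but one. A channel of low dimension overlooks that step with constant probability. An exchange argument then raises this probability to nearly one over a longer stretch of time, and the two arguments alternate up the stack.

**Paper organization.** Section 2 reviews earlier work. Section 3 defines the architecture, and Section 4 constructs the rule and the distribution. Section 5 proves the claims in order, and Section 6 discusses their scope.

## 2 Related Work

### 2.1 Monotone networks and circuits

Sill (1997) and Daniels and Velikova (2010) prove universality of monotone feed-forward networks. Mikulincer and Reichman (2022) separate the sizes of monotone and unconstrained threshold networks using circuit complexity, where strong separations are known even at small depth (Cavalar et al., 2025). Those results count gates. Here every monotone map is free and only recurrent state is counted.

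Our test inputs are paths and cuts, following Karchmer and Wigderson (1990). The hidden step at which they disagree resembles the fork game of Grigni and Sipser (1995). Lemma 4 is a form of the standard lower-bound argument for order dimension (Dushnik and Miller, 1941).

### 2.2 Positive logic on words

The closest earlier result is due to Kuperberg (2023), who found a monotone star-free language with no negation-free first-order definition. By Kuperberg and Moreau (2024), it has no negation-free temporal definition either. In our terms, one particular library of Boolean operators is incomplete.

That language is easy in the present model: one running maximum and one time-dependent running minimum compute it. We do borrow its central idea, which is to use two tracks that a non-monotone local test can tell apart. Our tournaments generalize its three-cycle.

### 2.3 Limits of layered recurrent models

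Merrill et al. (2024), Sarrof et al. (2024), Shakerinava et al. (2026) and Zubić et al. (2026) prove limitations of deep state-space models with affine updates and restricted precision. Some restriction is unavoidable there, since one exact EWMA followed by an arbitrary head can compute any function of a binary sequence. We show that monotonicity can replace both assumptions.

**Positioning.** Earlier incompleteness results for monotone temporal models concern a specified family of operators. To our knowledge, none covers all libraries of bounded dimension, allows arbitrary real-valued updates, or gives a matching depth–width trade-off.

## 3 Admissible Stacks: Problem and Architecture

### 3.1 Problem setup

An input is a sequence $x_{1:T}$ of flag vectors $x_t\in\{0,1\}^D$. Lower bounds for such inputs also apply to models defined on all non-negative exposures. Vectors and sequences are ordered coordinatewise, and *monotone* means non-decreasing in this order. A *rule* assigns a label in $\{0,1\}$ to each sequence. The AUC of a score is the probability that a positive example outscores an independent negative one, with ties counted as one half.

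A *monotone system* consists of a state set $H\subseteq\mathbb R^d$ and monotone updates $\Phi_t:H\times\{0,1\}^D\to H$ for $t\ge1$. A system specified only up to time $T$ is extended by identity updates. By induction, its state at the end of any interval is monotone in the starting state and in the inputs read.

### 3.2 Stacks of order-preserving channels

An *admissible $(L,w,k)$-stack* has $L$ layers of at most $w$ channels each. Channel $i$ of layer $\ell$ has a state in a subset of $\mathbb R^k$ and a fixed initial value. Writing $h^{<\ell}_t$ for the states of all lower layers, the updates and the score are

$$
h^{\ell,i}_t=\Phi^{\ell,i}_t\big(h^{\ell,i}_{t-1},\,h^{<\ell}_{t-1},\,h^{<\ell}_t,\,x_t\big),\qquad s=F(h_T).
$$

The maps $\Phi^{\ell,i}_t$ and the head $F$, which sees all channels, must be monotone. They are otherwise arbitrary and may depend on $T$.

**What the class contains.** Every basis of Tan (2026a) is a channel with $k\le2$. So are the gated EWMAs and leaky maxima of Tan (2026b), for any fixed exogenous context. Elman layers with non-negative weights, monotone activations and $k$ hidden units are channels too. Heads and connections may be monotone networks, lattices or constrained tree ensembles of any size.

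**Scalar exposures.** Suppose the $D$ flags are presented one per step. Grouping $D$ consecutive updates turns a stack on this scalar sequence into a stack on flag vectors with the same $L$, $w$ and $k$. The lower bounds therefore hold for scalar sequences of length $DT$ as well.

## 4 Adversarial Data: Label Rule and Test Distribution

Fix $k\ge2$; this includes scalar channels as a special case.

### 4.1 Account graphs

Let $G=(V,\to)$ be a finite loopless digraph. Write $P\Rightarrow Q$ if every vertex of $P$ has an arc to every vertex of $Q$. Call $G$ *$k$-rich* if

- its automorphism group is transitive on arcs, and
- for every set $W$ of at most $k$ vertices, some arc $(y,y')$ satisfies $W\Rightarrow\{y,y'\}$.

**Lemma 1 (Rich graphs exist).** *The complete digraph on $k+2$ vertices is $k$-rich. There is also a $k$-rich tournament, and for $k=2$ there is one on 11 vertices.*

*Proof.* See Appendix A. ∎

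The input at step $t$ is a pair $x_t=(N_t,E_t)$ with $N_t\subseteq V$ and $E_t\subseteq V^2$, so $D=|V|+|V|^2$. One may read $N_t$ as the accounts under stress. The pairs in $E_t$ are *links* along which distress passes from step $t-1$ to step $t$.

### 4.2 Label rule

Let $G$ be a $k$-rich tournament. Call $Y\subseteq N$ a *sink set* of $N$ if $|Y|\le2$ and $N\setminus Y\Rightarrow Y$. The empty set always qualifies. The sink sets of $N$ are nested, because $y\in Y\setminus Y'$ and $y'\in Y'\setminus Y$ would give arcs in both directions between $y$ and $y'$.

Put $R_0=V$. Let $Y_t$ be the largest sink set of $N_t$ that receives no link of $E_t$ from $R_{t-1}$, and define

$$
R_t=N_t\setminus Y_t,\qquad f_k(x_{1:T})=\mathbf 1[R_T\ne\emptyset].
$$

**Lemma 2 (The rule is monotone and has a three-valued state).** *The rule $f_k$ is monotone and star-free. It is a function of $x_T$ and of the final value of a time-invariant recurrence*

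$$
z_t=\Psi(z_{t-1},x_{t-1},x_t)\in\{0,1,2\},
$$

*where $\Psi$ is non-decreasing in its first argument.*

*Proof.* Let $x\le x'$, and assume inductively that $R_{t-1}\subseteq R'_{t-1}$. Then $Y'_t\cap N_t$ is a sink set of $N_t$ that receives no link of $E_t$ from $R_{t-1}$. By nestedness it lies in $Y_t$. Hence $R_t\subseteq N_t\setminus Y'_t\subseteq R'_t$, which proves monotonicity.

Define $\Psi(z,(N,E),(N',E'))$ as follows. Take the largest sink set $Y$ of $N$ with $|Y|\le z$, and return the size of the largest sink set of $N'$ that receives no link of $E'$ from $N\setminus Y$. This is non-decreasing in $z$. A sink set of $N$ is determined by its size, so starting from $z_0=0$ and $x_0=(V,\emptyset)$ gives $z_t=|Y_t|$. Thus $f_k=\mathbf 1[z_T<|N_T|]$.

Finally, consider the automaton with state $(x_t,z_t)$. Once a non-empty word has been read, each further copy of it leaves the first component unchanged and applies one fixed non-decreasing map to the second. The iterates of such a map stabilize. The automaton is therefore aperiodic, so the rule is star-free (Schützenberger, 1965). ∎

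The recurrence for $z_t$ falls outside Section 3.2 because $\Psi$ is not monotone in the flags.

### 4.3 Test distribution

Now let $G$ be any $k$-rich digraph.

**Paths and cuts.** A *cut* $b$ is a pair of disjoint sets $P(b),Q(b)\subseteq V$ with $|Q(b)|\le2$ and $P(b)\Rightarrow Q(b)$. We identify an arc $e$ with the cut in which $Q(e)$ consists of its two ends and $P(e)$ of their common in-neighbors.

A vertex sequence $a$ defines a *path word* $u(a)$, and a cut sequence $b$ defines a *cut word* $v(b)$:

$$
u(a)_t=\big(\{a_t\},\,\{(a_{t-1},a_t)\}\big),\qquad
v(b)_t=\big(P(b_t)\cup Q(b_t),\;V^2\setminus(P(b_{t-1})\times Q(b_t))\big).
$$

Directly from these definitions,

$$
u(a)_t\le v(b)_t\quad\text{if } a_t\in P(b_t),\ \text{ or if } a_{t-1}\in Q(b_{t-1})\text{ and }a_t\in Q(b_t). \tag{1}
$$

**Random crossings.** Applying richness to the two ends of an arc gives vertices $c_1,c_2,c_3,c_4$ with $c_i\to c_j$ for all $i<j$. Let $\sigma$ be a uniformly random automorphism of $G$. We use two laws on (vertex, arc) pairs:

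- $\mu_P$ is the law of $(\sigma c_1,\sigma(c_3,c_4))$. The vertex lies in the $P$-side of the arc.
- $\mu_Q$ is the law of $(y,(y,y'))$ for a uniform arc $(y,y')$. The vertex lies in the $Q$-side.

A *crossing of length $n$* begins at a time $t_0$, with a given vertex $a_{t_0}$ and cut $b_{t_0}$ such that $a_{t_0}\in P(b_{t_0})$. Draw a time $r$ uniformly from $\{t_0+1,\dots,t_0+n\}$. For $t$ in this range, draw the pairs $(a_t,b_t)$ independently, from $\mu_P$ if $t<r$ and from $\mu_Q$ if $t\ge r$. By (1), the cut word dominates the path word at every step except $r$.

**The distribution $\mathcal D_T$.** For $T\ge2$, set $a_0=a_T=c_1$, $b_0=(V,\emptyset)$ and $b_T=(\emptyset,\{c_1\})$. Fill times $1,\dots,T-1$ with a crossing, and put $X^+=u(a)$ and $X^-=v(b)$. The distribution $\mathcal D_T$ returns $X^+$ with label 1 or $X^-$ with label 0, each with probability one half. It does not depend on the model being tested.

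**Lemma 3 (Labels are noiseless).** *If $G$ is the tournament defining $f_k$, then $f_k(X^+)=1$ and $f_k(X^-)=0$.*

*Proof.* On $X^+$, the link $(a_{t-1},a_t)$ gives $a_t\in R_t$ by induction. On $X^-$, we have $R_0=P(b_0)$. If $R_{t-1}\subseteq P(b_{t-1})$, then $Q(b_t)$ is a sink set of $N_t$ that receives no link from $R_{t-1}$, so $R_t\subseteq P(b_t)$. Since $P(b_T)$ is empty, so is $R_T$. ∎

## 5 Results

### 5.1 Incompleteness of every library of bounded dimension (C1)

Let $G$ be $k$-rich, and define $p$ so that $G$ has $1/(2p)$ arcs. There are at least six arcs, so $p\le1/12$.

A *trial of length $n$* for a monotone system is specified by a start $(t_0,h,a_{t_0},b_{t_0})$, where $h$ is any state and $a_{t_0}\in P(b_{t_0})$. Draw a crossing of length $n$, and run the system from state $h$ at time $t_0$ on each of the two words. A coordinate is *inverted* if it ends strictly larger on the path word than on the cut word.

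Let $\varepsilon_I(n)$ be the supremum, over all starts, of the probability that some coordinate in $I$ is inverted. We write $\varepsilon_i(n)$ for a single coordinate and $\varepsilon(n)$ for the set of all coordinates.

**Lemma 4 (A few coordinates sometimes miss the crossing).** *For every monotone system, every $n\ge1$ and every set $I$ of at most $k$ coordinates, $\varepsilon_I(n)\le1-2p$.*

*Proof.* Fix the start, the time $r$ and the pairs drawn before $r$. For $t\ge r$, draw independent uniform automorphisms $\sigma_t$. Each arc $e=(y,y')$ defines a continuation

$$
(a^e_t,b^e_t)=(\sigma_ty,\,\sigma_te).
$$

By arc-transitivity, every one of these continuations has the law required by the trial.

Fix the $\sigma_t$, and let $\phi_i$ be the final value of coordinate $i$ as a function of the word. For each $i\in I$, choose an arc $e_i$ that maximizes $\phi_i(u(a^e))$ over $e$. By richness, some arc $e$ has the first vertex of every $e_i$ in $P(e)$. Then $a_t^{e_i}\in P(b^e_t)$ at all times, so (1) gives

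$$
\phi_i(u(a^e))\le\phi_i(u(a^{e_i}))\le\phi_i(v(b^e))\qquad\text{for all } i\in I.
$$

Thus at least one of the $1/(2p)$ identically distributed continuations has no inversion in $I$. Each of them therefore has none with probability at least $2p$. ∎

The next lemma finds two vertices that can lie together on the $P$-side, on opposite sides, or together on the $Q$-side, with the correct marginal laws in each case.

**Lemma 5 (Coupling).** *There are jointly distributed vertices $\xi,\zeta$ and arcs $b^-,b^\circ,b^+$ such that*

1. *$(\xi,b^-)\sim\mu_P$ and $\zeta\in P(b^-)$;*
2. *$(\xi,b^\circ)\sim\mu_P$ and $(\zeta,b^\circ)\sim\mu_Q$;*
3. *$(\xi,b^+)\sim\mu_Q$ and $\zeta\in Q(b^+)$.*

*Proof.* Choose an automorphism $\tau$ that takes the arc $(c_1,c_3)$ to $(c_1,c_2)$. For uniform $\sigma$, put

$$
\xi=\sigma c_1,\quad \zeta=\sigma c_2,\quad b^-=\sigma(c_3,c_4),\quad b^\circ=\sigma\tau(c_3,c_4),\quad b^+=(\xi,\zeta).
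$$

Parts 1 and 3 are immediate. Part 2 holds because $\sigma\tau$ is uniform, $\xi=\sigma\tau c_1$ and $\zeta=\sigma\tau c_3$. ∎

The main step places no restriction on the dimension of the system. Put

$$
\eta(\lambda)=\frac{9\ln^2\lambda}{p^2\lambda}\qquad(\lambda\ge2).
$$

**Lemma 6 (Amplification).** *If a monotone system has $\varepsilon(n)\le1-p$, then $\varepsilon_i(M)\le\eta(M/n)$ for every coordinate $i$ and every $M\ge2n$.*

*Proof.* Fix a start and shift time so that $t_0=0$. Let $\phi$ be the value of coordinate $i$ at time $M$, as a function of the word. Let $\mathcal A$ be the event $\phi(u(a))>\phi(v(b))$, and let $\pi_r$ be its probability given the crossing time $r$. We must bound $\frac1M\sum_r\pi_r$.

Fix an integer $J\ge1$. Call $r$ *interior* if $r-1+Jn\le M$. At most $Jn$ values of $r$ are not interior.

*Step 1: some delayed crossing is missed by the whole system.* Fix an interior $r$. Put $m_j=r-1+jn$ for $0\le j\le J$, and let $I_j=(m_{j-1},m_j]$.

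We add to the trial a second path $\xi$ that stays on the $P$-side. For $t<r$, put $\xi_t=a_t$. For $t\ge r$, draw $(\xi_t,a_t,b_t)$ as independent copies of $(\xi,\zeta,b^\circ)$. By part 2 of Lemma 5, this leaves the law of $(a,b)$ unchanged.

Draw independent uniform times $\rho_j\in I_j$. Define the delayed path $\tilde a^j$ to equal $\xi_t$ for $t<\rho_j$ and $a_t$ for $t\ge\rho_j$. Start the system at time $m_{j-1}$ from the state it has reached on $v(b)$. Let $\mathcal M_j$ be the event that reading $u(\tilde a^j)$ over $I_j$ then ends, in every coordinate, no higher than reading $v(b)$ over $I_j$.

Condition on all variables up to time $m_{j-1}$, including $\rho_1,\dots,\rho_{j-1}$. These determine $\mathcal M_1,\dots,\mathcal M_{j-1}$. Under this conditioning, the comparison on $I_j$ is a trial of length $n$, so $\mathcal M_j$ has probability at least $p$. Hence the probability that no $\mathcal M_j$ occurs is at most $(1-p)^J$, and

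$$
\pi_r\le(1-p)^J+\sum_{j=1}^J\frac1n\sum_{d=(j-1)n}^{jn-1}\theta(r,j,d),
\qquad
\theta(r,j,d)=\Pr[\mathcal A\cap\mathcal M_j\mid\rho_j=r+d]. \tag{2}
$$

*Step 2: these events exclude one another at distant crossing times.* Fix $j$ and $d$ with $(j-1)n\le d<jn$. We claim that

$$
\sum_{r\text{ interior}}\theta(r,j,d)\le jn. \tag{3}
$$

We realize all crossing times on one new probability space. For $1\le t\le M$, draw independent copies $(\xi_t,\zeta_t,b^-_t,b^\circ_t,b^+_t)$ of the tuple in Lemma 5. At time 0, all paths and cuts take their starting values. For each interior $r$, define $a^r$ and $b^r$ by this table:

| | $1\le t<r$ | $r\le t<r+d$ | $t\ge r+d$ |
|---|---|---|---|
| $a^r_t$ | $\xi_t$ | $\zeta_t$ | $\xi_t$ |
| $b^r_t$ | $b^-_t$ | $b^\circ_t$ | $b^+_t$ |

By the three parts of Lemma 5, $(a^r,\xi,b^r)$ has the same law as $(a,\tilde a^j,b)$ in Step 1, given $\rho_j=r+d$. The event $\mathcal A\cap\mathcal M_j$ depends only on this triple. It therefore corresponds to an event $\mathcal E_r$ of probability $\theta(r,j,d)$ on the new space.

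Suppose that $\mathcal E_r$ occurs, and let $r'$ be interior with $|r-r'|\ge jn$. Keep $m_j$ and $I_j$ as defined for $r$. The path $a^{r'}$ differs from $\xi$ only on $[r',r'+d)$, which is disjoint from $[r-1,m_j]$. We compare the runs on $u(a^{r'})$ and $v(b^r)$ in three stages.

- **Up to time $m_{j-1}$.** For $1\le t<r$, both $\xi_t$ and $\zeta_t$ lie in $P(b^-_t)$. For $r\le t\le m_{j-1}$, we have $t<r+d$ and $a^{r'}_t=\xi_t\in P(b^\circ_t)$. By (1), the state on the path word is at most the state on the cut word at time $m_{j-1}$.
- **Over $I_j$.** Here $u(a^{r'})$ equals $u(\xi)$. Monotonicity in the starting state and the event $\mathcal M_j$ give the same inequality at time $m_j$.
- **After time $m_j$.** For $t\ge m_j$, we have $t\ge r+d$, and both $\xi_t$ and $\zeta_t$ lie in $Q(b^+_t)$. By (1), the inequality persists to time $M$.

Combining this with the event $\mathcal A$ gives

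$$
\phi(u(a^{r'}))\le\phi(v(b^r))<\phi(u(a^r)).
$$

If $\mathcal E_{r'}$ occurred as well, the reverse strict inequality between the outer terms would also hold. So at most one event $\mathcal E_r$ occurs in each residue class of $r$ modulo $jn$. This proves (3).

*Step 3: summation.* Averaging (2) over $r$, applying (3), and counting the non-interior values gives

$$
\varepsilon_i(M)\le(1-p)^J+\frac nM\Big(J+\sum_{j=1}^Jj\Big)\le(1-p)^J+\frac{2J^2n}{M}.
$$

Put $\lambda=M/n$ and $J=\lceil p^{-1}\ln\lambda\rceil\le2p^{-1}\ln\lambda$. The right side is then at most $(1+8p^{-2}\ln^2\lambda)/\lambda\le\eta(\lambda)$. ∎

**Theorem 1 (Admissible stacks rank at chance).** *Let $G$ be $k$-rich. There is a constant $C=C(G,k)$ such that, for all $L,w\ge1$ and $T\ge2$, the score $s$ of every admissible $(L,w,k)$-stack satisfies*

$$
\Pr[s(X^+)>s(X^-)]\le\delta
\quad\text{and}\quad
\mathrm{AUC}_{\mathcal D_T}(s)\le\tfrac12+\delta,
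\qquad\text{where }\ \delta=\sqrt{\frac{\big(Cw\ln^2(2w)\big)^L}{T}}.
$$

*Here $(X^+,X^-)$ is the coupled pair of Section 4.3. When $G$ is the tournament of Section 4.2, the monotone rule $f_k$ has AUC 1 on the same distribution.*

*Proof.* Let $B\ge3$ be the least integer with $12kw\,\eta(B)\le p$. Then $2B\le Cw\ln^2(2w)$ for a suitable $C(G,k)$. For $\lambda\ge B$ we have $\ln(\lambda B^j)\le(j+1)\ln\lambda$, and hence

$$
\sum_{j\ge0}\eta(\lambda B^j)\le\eta(\lambda)\sum_{j\ge0}(j+1)^22^{-j}=12\,\eta(\lambda). \tag{4}
$$

We show by induction on $\ell$ that every coordinate $i$ in layer $\ell$ satisfies

$$
\varepsilon_i(M)\le\eta(M/B^{\ell-1})\qquad\text{for } M\ge2B^{\ell-1}. \tag{5}
$$

The channel containing $i$, together with all lower layers, forms a monotone system. Dropping the other channels does not change the runs of its coordinates. Consider a trial of length $n=B^{\ell-1}$ for this system. By Lemma 4, the channel containing $i$ has an inversion with probability at most $1-2p$. By induction and (4), the lower layers have one with probability at most

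$$
kw\sum_{\ell'<\ell}\eta(B^{\ell-\ell'})\le12kw\,\eta(B)\le p.
$$

For $\ell=1$ this sum is empty. The system therefore has $\varepsilon(n)\le1-p$, and Lemma 6 gives (5).

Now put $\lambda=(T-1)/B^L$. Since $1/\lambda\le(2B)^L/T\le\delta^2$, there is nothing to prove unless $\lambda\ge1$. By (4) and (5), the probability that any coordinate is inverted at time $T-1$ is at most

$$
12kw\,\eta(\lambda B)\le p\,\frac{(1+\ln\lambda)^2}{\lambda}\le\lambda^{-1/2}\le\delta.
$$

Here we used $\ln B\ge1$ and $(1+\ln\lambda)^2\le4\sqrt\lambda$. At time $T$, (1) gives $X^+_T\le X^-_T$. As the updates and the head are monotone, the first bound follows.

For the AUC, let $X$ be an independent copy of $X^+$. Comparing $s(X)$ with $s(X^+)$, with ties counted as one half, gives exactly $\frac12$ by symmetry. Replacing $X^+$ by $X^-$ can raise the outcome only when $s(X^-)<s(X^+)$, which has probability at most $\delta$. The last sentence of the theorem follows from Lemmas 2 and 3. ∎

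**Corollary 1 (Ensembles and MC dropout).** *Suppose $\delta\le1$. Any average of $[0,1]$-valued scores of admissible $(L,w,k)$-stacks, over any number of members, has Brier score at least $(1-\delta)^2/4$ on $\mathcal D_T$. The constant prediction $\frac12$ has Brier score $\frac14$.*

*Proof.* Each member satisfies $\mathbb Es(X^+)-\mathbb Es(X^-)\le\delta$, and so does the average $\bar s$. By convexity,

$$
\tfrac12\mathbb E(1-\bar s(X^+))^2+\tfrac12\mathbb E\,\bar s(X^-)^2\ge\tfrac14\big(1-\mathbb E\bar s(X^+)+\mathbb E\bar s(X^-)\big)^2\ge\tfrac14(1-\delta)^2.\qquad∎
$$

### 5.2 The price of the constraint (C2)

The matching upper bound is a monotone version of the block-product method for automata (Ladner and Fischer, 1980).

**Proposition 1 (Upper bound).** *Let $f$ be a monotone rule whose minimal automaton has $S$ states. For all $L$ and $T$, an admissible $(L,\,S^2\lceil T^{1/L}\rceil,\,1)$-stack computes $f$ exactly at horizon $T$.*

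*Proof.* Order the states by inclusion of the sets of continuations they accept. Transitions preserve this order. They are also monotone in the input, because $f$ is monotone and every state is reachable.

For a time interval $I$, define a Boolean matrix by setting $A_I(q,q')=1$ when reading $x_I$ from $q$ ends in a state at least $q'$. Its entries are monotone in $x_I$. For adjacent intervals, $A_{I\cup I'}$ is the Boolean product $A_IA_{I'}$. With $q_0$ the initial state, $f$ is the maximum of $A_{[1,T]}(q_0,q')$ over accepting $q'$.

Let $\beta=\lceil T^{1/L}\rceil$. Prepend steps with identity matrices until the length is $\beta^L$. These read no input, so they can be absorbed into the initial state. Divide time into nested blocks of lengths $1,\beta,\dots,\beta^L$.

Give layer $\ell$ a total of $\beta$ registers, each made of $S^2$ scalar channels. When the $i$-th sub-block of the current block of length $\beta^\ell$ ends, overwrite register $i$ with the matrix of that sub-block. At other times, leave it unchanged. For $\ell=1$, the matrix written is a monotone function of $x_t$. For $\ell>1$, it is the product of the current registers of layer $\ell-1$. All updates are thus monotone, and the head obtains $A_{[1,T]}$ by multiplying the registers of layer $L$. ∎

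**Corollary 2 (Depth–width trade-off).** *Consider the task of computing $f_k$ exactly, or the task of reaching AUC $0.51$ on its distribution $\mathcal D_T$. For either task, the least width $w$ of an admissible $(L,w,k)$-stack satisfies*

$$
c\,\frac{T^{1/L}}{\ln^2(2T^{1/L})}\le w\le C'\,T^{1/L},
$$

*where $c,C'>0$ depend only on $k$. With unrestricted depth, the least total number of channels is $\Theta(\log T)$.*

*Proof.* Either task forces $\delta\ge0.01$, so $Cw\ln^2(2w)\ge10^{-4}\,T^{1/L}$. This gives the lower bound on $w$, and Proposition 1 gives the upper bound.

A stack with $m$ channels can be arranged as an $(m,1,k)$-stack, so Theorem 1 forces $m=\Omega(\log T)$. Proposition 1 with $L=\lceil\log_2T\rceil$ uses $O(\log T)$ channels. ∎

### 5.3 Depth does not replace coupling (C3)

**Theorem 2 (Strict hierarchy in the channel dimension).** *Let $k\ge2$, and let $G$ be the complete digraph on $k+2$ vertices. One time-invariant admissible channel with state in $\{0,1,2\}^{k+1}$ attains AUC 1 on $\mathcal D_T$ for every $T\ge2$. Every admissible $(L,w,k)$-stack has AUC at most $\frac12+\delta$.*

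*Proof.* The second statement is Theorem 1. For the first, we use an elementary embedding of the kind studied by Dushnik (1950). Write $V=\{0,\dots,k+1\}$. Let $\iota(0)=(1,\dots,1)$, and for $a\ge1$ let $\iota(a)$ be twice the $a$-th unit vector of $\mathbb R^{k+1}$. Write $\bigvee$ for the coordinatewise maximum, with the empty maximum equal to 0.

If $|P|=k$ and $\iota(a)\le\bigvee_{a'\in P}\iota(a')$, then $a\in P$. For $a\ge1$, this follows by looking at coordinate $a$. For $a=0$, it holds because $k$ of the other vertices leave some coordinate at zero.

Start from $h_0=(2,\dots,2)$, update by

$$
h_t=\bigvee\big\{\iota(a'):a'\in N_t,\ (a,a')\in E_t\text{ for some }a\text{ with }\iota(a)\le h_{t-1}\big\},
$$

and output $\mathbf 1[h_T\ne0]$. Both maps are monotone.

On $X^+$ we have $h_t=\iota(a_t)\ne0$ for $t\ge1$. On $X^-$, suppose that $\iota(a)\le h_{t-1}$ implies $a\in P(b_{t-1})$, as it does for $t=1$. Then $h_t\le\bigvee_{a'\in P(b_t)}\iota(a')$. For $t<T$ we have $|P(b_t)|=k$, so the implication carries forward. Since $P(b_T)$ is empty, $h_T=0$. ∎

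**An Elman example.** For $k=2$, the same distribution is separated by a 16-unit threshold network with non-negative weights:

$$
h_t(a,a')=\mathbf 1\Big[\,4\cdot\mathbf 1[(a,a')\in E_t]+\sum_{y}h_{t-1}(y,a)\ge5\,\Big],\qquad h_0\equiv1.
$$

Its score $\sum_ah_T(a,c_1)$ is positive exactly when a chain of links through all $T$ steps ends at $c_1$. Such a chain exists in $X^+$ and not in $X^-$. Hence no stack of fixed size built from the channels of Tan (2026a,b) can imitate this one weight-constrained Elman layer.

### 5.4 Full coupling also has a price (C4)

Every monotone finite-state rule is computed by one channel of large enough dimension: store the row $A_{[1,t]}(q_0,\cdot)$ from Proposition 1. The bound on $k$ in Theorem 1 is therefore necessary. If the rule may use slowly growing memory, no such bound is needed.

**Proposition 2 (Fully coupled recurrences).** *For $T=2n$ with $n$ a power of two, there is a monotone rule on scalar binary exposures that can be computed in one pass with $O(\log^2T)$ bits. Any monotone system with a monotone head that ranks all its positives above all its negatives has dimension at least $n/(2+2\ln n)$.*

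*Proof.* See Appendix B, which adapts the argument of Füredi and Kahn (1988) for projective planes. ∎

## 6 Discussion and Limitations

**What is being priced.** The rule $f_k$ is exactly monotone, and it is cheap to compute. The cost in Corollary 2 comes from requiring each update to preserve order. A global proof of monotonicity, such as Lemma 2, can thus certify much smaller models than a proof by composition. Adding $f_k$ to the library does not remove the obstacle. It is a channel of some dimension $k'$, and the enlarged library fails on $f_{k'}$.

**Scope of the evidence.** The rules are adversarial and the constants are large. For $k=2$, the tournament rule reads 132 flags per step. The bounds say nothing at the horizon $T=24$ used by Tan (2026a), and they are consistent with the measurements there. The two classes of $\mathcal D_T$ are also easy to separate with a non-monotone score, for instance by counting flags. What matters is that a monotone rule separates them while small admissible stacks do not.

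**Future work.** The squared logarithm in Corollary 2 may be reducible. Theorem 2 does not separate dimension 2 from dimension 1. Lemma 6 relies on causality and does not cover stacks that scan in both directions. We also do not characterize which finite-state rules have stacks of bounded size.

## 7 Conclusion

No library of order-preserving channels of bounded dimension is complete, even for monotone star-free rules and even with arbitrary monotone connections. For finite-state rules, the worst-case cost is width about $T^{1/L}$ at depth $L$, or $\Theta(\log T)$ channels in total. Well below that size, admissible stacks rank no better than chance on a rule that one three-valued state computes exactly.

## Broader Impact Statement

This work is theoretical and uses no data. It concerns how monotonicity is certified and gives no reason to weaken the requirement itself.

## References

- B. Cavalar, T. Borém Fabris, P. Mukhopadhyay, S. Srinivasan and A. Yehudayoff (2025). Negations are powerful even in small depth. arXiv:2512.19515.
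- H. Daniels and M. Velikova (2010). Monotone and partially monotone neural networks. *IEEE Trans. Neural Networks* 21.
- B. Dushnik (1950). Concerning a certain set of arrangements. *Proc. AMS* 1.
- B. Dushnik and E. W. Miller (1941). Partially ordered sets. *Amer. J. Math.* 63.
- Z. Füredi and J. Kahn (1988). Dimension versus size. *Order* 5.
- R. L. Graham and J. H. Spencer (1971). A constructive solution to a tournament problem. *Canad. Math. Bull.* 14.
- M. Grigni and M. Sipser (1995). Monotone separation of logarithmic space from logarithmic depth. *JCSS* 50.
- M. Karchmer and A. Wigderson (1990). Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.* 3.
- K. Krohn and J. Rhodes (1965). Algebraic theory of machines I. *Trans. AMS* 116.
- D. Kuperberg (2023). Positive first-order logic on words and graphs. *Logical Methods in Computer Science* 19(3).
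- D. Kuperberg and Q. Moreau (2024). Positive and monotone fragments of FO and LTL. arXiv:2406.17693.
- R. Ladner and M. Fischer (1980). Parallel prefix computation. *JACM* 27.
- W. Merrill, J. Petty and A. Sabharwal (2024). The illusion of state in state-space models. *ICML*.
- D. Mikulincer and D. Reichman (2022). Size and depth of monotone neural networks: interpolation and approximation. arXiv:2207.05275.
- Y. Sarrof, Y. Veitsman and M. Hahn (2024). The expressive capacity of state space models: a formal language perspective. *NeurIPS*.
- M. P. Schützenberger (1965). On finite monoids having only trivial subgroups. *Information and Control* 8.
- M. Shakerinava, B. Khavari, S. Ravanbakhsh and S. Chandar (2026). The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959.
- J. Sill (1997). Monotonic networks. *NIPS*.
- Y. L. Tan (2026a). Measuring learned monotone temporal aggregation at matched admissibility. arXiv:2610.05196.
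- Y. L. Tan (2026b). Learned monotone recurrent features in governed credit scoring. arXiv:2610.08869.
- N. Zubić, Q. Li, Y. Wang and D. Scaramuzza (2026). On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501.

## Appendix A: Existence of rich graphs

This appendix proves Lemma 1. The complete digraph on $k+2$ vertices is arc-transitive, and any two vertices outside $W$ form the required arc.

For a prime $q\equiv3\pmod4$, the Paley tournament on $\mathbb F_q$ has $a\to a'$ when $a'-a$ is a nonzero square. The maps $a\mapsto ca+d$, with $c$ a nonzero square, are automorphisms and act transitively on arcs.

Graham and Spencer (1971) prove that if $q>j^22^{2j-2}$, then any $j$ vertices have a common in-neighbor. The map $a\mapsto-a$ reverses all arcs, so they also have a common out-neighbor. Take $j=k+1$ and such a prime $q$. Given $W$, choose a common out-neighbor $y$ of $W$, and then a common out-neighbor $y'$ of $W\cup\{y\}$. The arc $(y,y')$ is as required.

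For $q=11$, the nonzero squares are $1,3,4,5,9$. Thus $0\to1$, $4\to5$ and $\{0,1\}\Rightarrow\{4,5\}$. Every pair of vertices spans an arc, so arc-transitivity shows that this tournament is 2-rich. ∎

## Appendix B: The affine-hull rule

This appendix proves Proposition 2. Write $n=2^m$, and index the steps in each half of the sequence by the points of $\mathbb F_2^m$. Let $X$ and $Z$ be the sets of points flagged in the first and second halves. The label is 1 when $Z$ meets the affine hull of $X$, where the hull of the empty set is empty. This rule is monotone. A step counter, an affine basis of $X$ and one output bit compute it in $O(m^2)$ bits.

Suppose that a monotone system of dimension $d$ ranks the rule correctly, and let $h(X)$ be its state after the first half. Let $W$ be the zero set of a uniformly random affine function $\mathbb F_2^m\to\mathbb F_2$. For $a\notin W$, the input $(X,Z)=(\{a\},\{a\})$ is positive and the input $(W,\{a\})$ is negative. Hence some coordinate $i$ satisfies

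$$
h_i(\{a\})>h_i(W). \tag{6}
$$

Fix $i$, and list the points in non-increasing order of $h_i(\{a\})$. If the $j$-th point satisfies (6), then by monotonicity $W$ contains none of the first $j$ points. The events $a\in W$ are pairwise independent, each with probability $\frac12$. By Chebyshev's inequality, $W$ misses $j$ given points with probability at most $1/j$.

So the expected number of points that satisfy (6) for a given $i$ is at most $1+\ln n$. The expected number of points outside $W$ is $n/2$. Therefore $d\,(1+\ln n)\ge n/2$. ∎
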